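# SHARP RATES FOR THE FORWARD-BACKWARD SPLITTING ALGORITHM UNDER GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward splitting for a solvable inclusion $0\in\mathcal T(z)+h(z)$ in $\mathbb R^n$, where $\mathcal T$ is maximal monotone and $h$ is co-coercive with modulus $\lambda>\frac12$. C. Zhu proved linear convergence when $\mathcal T^{-1}$ and $h^{-1}$ grow linearly, with moduli $\alpha$ and $\beta\ge\lambda$, and a regularity condition holds with a constant $\sigma>0$. Under these hypotheses we show that the convergence factor $\mu$ satisfies
$$\frac1{\sqrt{1-\mu^2}}\le\max\Big\{\sqrt{1+\alpha^2},\frac{\beta}{\sqrt{2\lambda-1}}\Big\}+\frac{\alpha+\beta}{\sigma\sqrt{2\lambda}}.$$
Zhu's estimate has the order of the first term divided by $\sigma$. For $\sigma\le1$, the new bound is within a factor $2+\sqrt2$ of the worst case, and it is asymptotically exact when either term dominates.

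When $\alpha=0$ and the limit satisfies a relative interior condition, we determine the worst-case factor exactly. Without any regularity condition, growth of order $t\le1$ implies that the steps are $o(k^{-(2+t)/4})$. This exponent is the best possible in a uniform bound.

**Keywords.** Monotone operator, splitting algorithm, growth condition, projection algorithm, worst-case rate of convergence.

## 1. Introduction.

We work in $\mathbb R^n$ with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given a multifunction $\mathcal T$ and a function $h$, let $\bar Z$ be the set of solutions of $0\in\mathcal T(z)+h(z)$. The forward-backward algorithm is
$$y^k=(I-h)(z^k),\qquad z^{k+1}=(I+\mathcal T)^{-1}(y^k),\qquad k=0,1,2,\dots\tag{1.1}$$

**Assumption 1.1** (blanket assumptions). *The operator $\mathcal T$ is maximal monotone, $\bar Z\neq\emptyset$, and for some $\lambda>\frac12$,*
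$$\langle h(z)-h(z'),z-z'\rangle\ge\lambda|h(z)-h(z')|^2\qquad\forall z,z'\in\mathbb R^n.$$

We write $\rho=2\lambda-1$. The following facts are known.

**Proposition 1.2** ([6]; [14, Propositions 1.1 and 2.2]). *Every sequence $\{z^k\}$ generated by (1.1) converges to some $\bar z\in\bar Z$. The function $h$ has a constant value $\bar v$ on $\bar Z$, and*
$$\bar Z=Z_{\mathcal T}\cap Z_h,\qquad\text{where } Z_{\mathcal T}:=\mathcal T^{-1}(-\bar v),\quad Z_h:=h^{-1}(\bar v).$$

Both sets are closed and convex. We measure the speed of convergence by
$$q_m:=\limsup_{k\to\infty}\frac{|z^{k+m}-\bar z|}{|z^k-\bar z|},\qquad \mu:=\inf_{m\ge1}q_m^{1/m},\qquad\Lambda:=(1-\mu^2)^{-1/2},\tag{1.2}$$
with $\mu=0$ in case of finite termination. Thus $\mu$ is the best per-step factor of multistep $Q$-linear convergence. It also bounds the $R$-factor $\limsup_k|z^k-\bar z|^{1/k}$. When $\mu$ is near 1, the quantity $\Lambda^2$ measures the number of iterations per digit of accuracy.

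Zhu [14, Theorems 3.3–3.5] obtained rates from separate growth conditions on $\mathcal T^{-1}$ and $h^{-1}$, together with a regularity condition on $Z_{\mathcal T}$ and $Z_h$. Suppose the growth is linear, with moduli $\alpha$ and $\beta$, and let $\sigma$ be the regularity constant, which plays the role of the sine of the angle between the two sets. (Definitions are in Section 2.) Put
$$A:=\max\Big\{\sqrt{1+\alpha^2},\ \frac{\beta}{\sqrt\rho}\Big\},\qquad B:=\frac{\alpha+\beta}{\sigma\sqrt{2\lambda}}.\tag{1.3}$$
Then [14, (3.14)] bounds $\Lambda$ by a quantity of order $A/\sigma$.

Bauschke, Noll and Phan [2] and Cegielski, Reich and Zalas [4] later treated general products of linearly regular operators. Their estimates also multiply the constants of the operators by the constant of the sets. Borwein, Li and Tam [3] obtained sublinear rates under Hölder conditions.

Sharp factors are known in special cases. For $h=0$, the factor $\alpha/\sqrt{1+\alpha^2}$ of [10], [14, Section 4] and [11] is attained by a rotation [12, 7]. Relaxed alternating projections between subspaces are treated spectrally in [1], and partly smooth minimization problems are treated by linearization in [9]. We know of no matching upper and lower bounds under Zhu's hypotheses, which involve neither differentiability nor an objective function.

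Our main result is that, under those hypotheses,
$$\Lambda\le A+B,$$
and that for $\beta\ge\lambda$ and $\sigma\le1$ the worst case is at least $\max\{A,(1-\sigma^2)B\}$. The gain over $A/\sigma$ can be arbitrarily large. For instance, if $\alpha=\beta$, then
$$\frac{A+B}{A/\sigma}\le\sigma+\sqrt{2\min\{1,\rho\}/\lambda}.$$
For fixed $\alpha,\beta,\lambda$ we obtain the exact leading term of the worst-case factor as $\sigma\to0$.

The reason for the improvement is that a slowly converging sequence must take forward and backward moves of nearly equal average length. To prove this we combine monotonicity inequalities from different iterations with geometric weights. That device is in the spirit of the multipliers of Zames and Falb [13] and their use in optimization by Lessard, Recht and Packard [8].

Section 2 contains the basic inequalities, the definitions and the extremal examples. The main result is proved in Section 3. Section 4 gives the exact worst case for $\alpha=0$ under a relative interior condition. In Section 5 we drop the regularity condition and estimate the steps $|z^{k+1}-z^k|$.

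## 2. Fundamental Properties.

Replacing $(\mathcal T,h)$ by $(\mathcal T+\bar v,h-\bar v)$ changes neither $\{z^k\}$ nor the sets $Z_{\mathcal T}$ and $Z_h$. We therefore assume that $\bar v=0$. For a sequence $a$, let $\Delta a^k=a^k-a^{k+1}$. Define
$$u^k:=h(z^k),\qquad w^k:=y^k-z^{k+1}\in\mathcal T(z^{k+1}),\qquad d^k:=\Delta z^k=u^k+w^k.$$

**Proposition 2.1** (basic inequalities). *For all $k$, $p\in Z_h$, $p'\in Z_{\mathcal T}$ and $z'\in\bar Z$,*
$$\langle u^k,z^k-p\rangle\ge\lambda|u^k|^2,\qquad\langle w^k,z^{k+1}-p'\rangle\ge0,\tag{2.1}$$
$$|z^{k+1}-z'|^2+|w^k|^2+\rho|u^k|^2\le|z^k-z'|^2,\tag{2.2}$$
$$|d^{k+1}|^2+|\Delta w^k|^2\le|\Delta y^k|^2\le|d^k|^2-\rho|\Delta u^k|^2.\tag{2.3}$$

*Proof.* Co-coercivity and monotonicity give (2.1), as well as $\langle\Delta u^k,d^k\rangle\ge\lambda|\Delta u^k|^2$ and $\langle\Delta w^k,d^{k+1}\rangle\ge0$. Now expand the squared norms of
$$y^k-z'=z^k-z'-u^k=z^{k+1}-z'+w^k\quad\text{and}\quad\Delta y^k=d^k-\Delta u^k=d^{k+1}+\Delta w^k.\qquad\square$$

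**Definition 2.2** (growth conditions [14]). *The growth conditions hold with the positive pairs $(r,\alpha)$ and $(s,\beta)$ if, for some $\delta>0$,*
$$\operatorname{dist}(Z_{\mathcal T},z)\le\alpha|w|^r\quad\text{whenever }w\in\mathcal T(z),\ |w|<\delta,$$
$$\operatorname{dist}(Z_h,z)\le\beta|h(z)|^s\quad\text{whenever }|h(z)|<\delta.$$
*We speak of linear growth with moduli $\alpha\ge0$ and $\beta$ if these conditions hold with $(1,\alpha')$ and $(1,\beta')$ for all $\alpha'>\alpha$ and $\beta'>\beta$.*

An order $r>1$ gives the modulus $\alpha=0$. Since $\lambda|h(z)|\le\operatorname{dist}(Z_h,z)$, a nonconstant $h$ must have $s\le1$, and $\beta\ge\lambda$ if $s=1$. In particular, the superlinear case $\min\{r,s\}>1$ of [14] occurs only for the proximal point algorithm. For linear growth we always take $\beta\ge\lambda$.

Let $T_C(z)$ and $N_C(z)$ denote the tangent and normal cones of a closed convex set $C$.

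**Definition 2.3** (regularity constant). *For $\bar z\in\bar Z$, let*
$$\sigma(\bar z):=\inf\big\{\operatorname{dist}(T_{Z_{\mathcal T}}(\bar z),v)+\operatorname{dist}(T_{Z_h}(\bar z),v)\ \big|\ v\in N_{\bar Z}(\bar z),\ |v|=1\big\}.$$

By compactness, $\sigma(\bar z)>0$ exactly when $T_{Z_{\mathcal T}}(\bar z)\cap T_{Z_h}(\bar z)\cap N_{\bar Z}(\bar z)=\{0\}$. This is Zhu's regularity condition at $\bar z$.

In the examples we identify $\mathbb R^2$ with $\mathbb C$.

**Example 2.1** (linear operators).

(a) Following [12, 7], let $h=0$ and $\mathcal T(z)=\mathrm iz/\alpha$, with $\alpha>0$. Then $\bar Z=\{0\}$, $\sigma(0)=1$, the growth modulus of $\mathcal T^{-1}$ is $\alpha$, and $\Lambda=\sqrt{1+\alpha^2}$ for $z^0\ne0$.

(b) Let $0<\theta\le\pi/2$. On $\mathbb C^2$, take $\mathcal T=N_U$ with $U=\mathbb C\times\{0\}$. Take $h=q^{-1}P$, where $q=\lambda+\mathrm i\sqrt{\beta^2-\lambda^2}$ and $P$ is the orthogonal projection onto $\mathbb C(\sin\theta,\cos\theta)$. Then
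$$\langle h(z),z\rangle=\lambda|h(z)|^2,\qquad\operatorname{dist}(Z_h,z)=\beta|h(z)|,$$
and $\mathcal T^{-1}$ has growth modulus 0. The angles that a unit vector makes with $U$ and $Z_h$ add up to at least $\theta$, so $\sigma(0)\ge\sin\theta$. On $U$ the iteration is multiplication by $1-q^{-1}\sin^2\theta$. Hence
$$1-\mu^2=\sin^2\theta\,(2\lambda-\sin^2\theta)/\beta^2.\tag{2.4}$$

**Example 2.2** (polyhedral operators in the plane). Let $\alpha\ge0$, $\beta\ge\lambda$ and $0<\sigma<1$ satisfy $(1-\sigma^2)B\ge1$. We construct a problem with these moduli and a sequence converging to 0 such that
$$\sigma(0)\ge\sigma,\qquad\Lambda\ge(1-\sigma^2)B.\tag{2.5}$$

Put $\theta=\arcsin\sigma$. By continuity there are $\varphi_1\ge0$ and $\varphi_2>0$ with
$$\varphi_1+\varphi_2=\theta,\qquad\beta\sin\varphi_1=\alpha\sin\varphi_2\cos\varphi_2.$$
Let $\varepsilon=\beta^{-1}\sin\varphi_2$. Then $\sigma=\varepsilon(\alpha\cos^2\varphi_2+\beta\cos\varphi_1)\ge\varepsilon(\alpha+\beta)(1-\sigma^2)$, so
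$$(2\lambda\varepsilon^2)^{-1/2}\ge(1-\sigma^2)B\ge1.\tag{2.6}$$
Set
$$\nu=1-\lambda\varepsilon^2\in(0,1),\qquad\psi=\arccos(\lambda\varepsilon)\in[\tfrac\pi2-\varphi_2,\tfrac\pi2),\qquad m=\frac{\varepsilon\sin\psi}{\nu}\ge\varepsilon\cos\varphi_2.$$
Let $C_1$ and $C_2$ be the closed cones with arguments in $[-\frac\pi2,-\frac\pi2+\varphi_1]$ and $[\frac\pi2-\varphi_2,\psi]$, respectively. Define
$$\mathcal T=\big(\mathrm im^{-1}I+N_{C_1}\big)^{-1},\qquad h=\big(\varepsilon^{-1}e^{-\mathrm i\psi}I+N_{C_2}\big)^{-1}.$$
Both are polyhedral and maximal monotone. Since $h^{-1}$ is strongly monotone with modulus $\varepsilon^{-1}\cos\psi=\lambda$, the operator $h$ is a function on $\mathbb C$, co-coercive with modulus $\lambda$. We have $0\in\bar Z$, and $Z_{\mathcal T}=C_1^\circ$ and $Z_h=C_2^\circ$ are the polar cones.

To check growth, recall that a closed convex cone $C$ satisfies $N_C(w)\subset C^\circ$ and
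$$\operatorname{dist}(C^\circ,x)=\max\{\langle x,c\rangle\mid c\in C,\ |c|\le1\}.\tag{2.7}$$
If $w\in\mathcal T(z)$, then $w\in C_1$ and $z\in\mathrm iw/m+C_1^\circ$. The vector $\mathrm iw$ makes an angle of at least $\frac\pi2-\varphi_1$ with $C_1$. Hence
$$\operatorname{dist}(Z_{\mathcal T},z)\le m^{-1}\sin\varphi_1\,|w|\le\alpha|w|.$$
Likewise, for $u=h(z)$, the vector $e^{-\mathrm i\psi}u$ makes an angle of at least $\frac\pi2-\varphi_2$ with $C_2$. Hence $\operatorname{dist}(Z_h,z)\le\varepsilon^{-1}\sin\varphi_2\,|u|=\beta|u|$.

The unit vectors of $N_{\bar Z}(0)=C_1+C_2$ are $e^{\mathrm i\phi}$ with $-\frac\pi2\le\phi\le\psi$. If $-\varphi_2\le\phi\le\varphi_1$, then by (2.7) the sum of the distances to $C_1^\circ$ and $C_2^\circ$ is at least
$$\sin(\varphi_1-\phi)+\sin(\varphi_2+\phi)\ge\sin\theta.$$
Otherwise $e^{\mathrm i\phi}$ lies within the angle $\frac\pi2-\theta$ of $C_1$ or $C_2$, and one distance alone is at least $\sin\theta$. Thus $\sigma(0)\ge\sigma$.

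For real $z>0$ we have $h(z)=\varepsilon e^{\mathrm i\psi}z$ and $-\mathrm im\nu z\in\mathcal T(\nu z)$. Moreover $z-h(z)=\nu z-\mathrm im\nu z$. So $z^0=1$ gives $z^k=\nu^k$, and $1-\mu^2\le2\lambda\varepsilon^2$. Together with (2.6), this proves (2.5).

## 3. Rates of Convergence for the Splitting Algorithm.

In the three lemmas below, $\{z^k\}$ is generated by (1.1), its limit is translated to $\bar z=0$, and $z^k\ne0$ for all $k$. With $P_C$ the projection onto $C$, put
$$n_{\mathcal T}^k:=z^k-P_{Z_{\mathcal T}}z^k,\qquad n_h^k:=z^k-P_{Z_h}z^k.$$
The first lemma is Zhu's argument [14, Lemma 3.1], stated for our constant.

**Lemma 3.1.** *Every cluster point of $z^k/|z^k|$ lies in $N_{\bar Z}(0)$, and*
$$\liminf_{k\to\infty}\frac{|n^k_{\mathcal T}|+|n^k_h|}{|z^k|}\ge\sigma(0).$$

*Proof.* For $z'\in\bar Z$, (2.2) gives $|z^k-z'|\ge|z'|$, that is, $2\langle z^k,z'\rangle\le|z^k|^2$. Division by $|z^k|$ proves the first assertion. The second follows because $Z_{\mathcal T}$ and $Z_h$ are contained in their tangent cones at 0. $\square$

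The next lemma is a weighted version of the usual construction of an invariant mean. It gives an average under which the sequence decays at exactly the rate $\mu$. Let $S$ be the shift, $(Sa)^k=a^{k+1}$, so that $\Delta=I-S$.

**Lemma 3.2** (averaging). *Suppose $\mu>0$. On the real sequences $c^k=O(|z^k|^2)$ there is a linear functional $M$ such that*

(a) *$M(c)=1$ for $c^k=|z^k|^2$;*

(b) *$M(c)\ge0$ if $c^k\ge0$ for all large $k$;*

(c) *$M(Sc)=\mu^2M(c)$.*

*Proof.* The space is invariant under $S$ because $|z^k|$ is nonincreasing. Let $j\ge1$. Since $q_{j^2}\ge\mu^{j^2}$, there is $l\ge j$ with $|z^{l+j^2}|\ge\frac12\mu^{j^2}|z^l|$. Define
$$M_j(c)=\sum_{k\ge l}\omega_kc^k,\qquad\omega_k=C_j\,\mu^{-2k}\exp\big(-|k-l-j^2|/j\big).$$
The series converges because $\limsup_k|z^k|^{1/k}\le\mu$. Choose $C_j>0$ so that $M_j$ satisfies (a).

By the choice of $l$,
$$\omega_l|z^l|^2\le4e^{-j}\omega_{l+j^2}|z^{l+j^2}|^2\le4e^{-j}.$$
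Also $\omega_{k-1}=e^{\pm1/j}\mu^2\omega_k$ for $k>l$. Therefore, if $|c^k|\le|z^k|^2$ for all $k$,
$$|M_j(c)|\le1,\qquad|M_j(Sc)-\mu^2M_j(c)|\le e^{1/j}-1+4e^{-j}.$$
Let $M(c)$ be the limit of $M_j(c)$ along a fixed free ultrafilter. Then (a) and (c) hold, and (b) holds because $l\ge j$. $\square$

Let $\mathcal V$ be the space of sequences in $\mathbb R^n$ with $|a^k|=O(|z^k|)$. It contains $z,y,u,w,d,n_{\mathcal T}$ and $n_h$. Define
$$[a,b]:=M\big(\{\langle a^k,b^k\rangle\}\big),\qquad\|a\|:=[a,a]^{1/2}.$$
This is a positive semidefinite inner product, with
$$\|z\|=1,\qquad[Sa,Sb]=\mu^2[a,b].$$
Sequences that are $o(|z^k|)$ have seminorm 0. We write $L:=1-\mu^2$.

The following lemma is the main step. It uses neither growth nor regularity.

**Lemma 3.3** (balance of the two moves). *If $0<\mu<1$, then*
$$\|u\|\le\|w\|+\sqrt{L/\rho}\,\|n_h\|,\qquad\|w\|\le\|u\|+\sqrt L\,\|n_{\mathcal T}\|.\tag{3.1}$$

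*Proof.* Fix $\tau\in(0,1)$ and put
$$\varepsilon=1-\tau,\qquad\kappa=1-\tau\mu^2=L+\mu^2\varepsilon=\varepsilon+\tau L.$$
For $a\in\mathcal V$, let $v=\sum_{m\ge0}\tau^mS^ma\in\mathcal V$ and $f=\Delta v$. The series converges in $\|\cdot\|$, and $a=v-\tau Sv$. Direct expansion gives
$$a=f+\varepsilon Sv=\tau f+\varepsilon v,\qquad\Delta a=f-\tau Sf,\qquad\|a\|^2=\tau\|f\|^2+\varepsilon\kappa\|v\|^2.\tag{3.2}$$

*Step 1: an auxiliary estimate.* Suppose $E\in\mathcal V$ and $\eta>0$ satisfy
$$\mu^2\|E\|^2\le\|E-\Delta a\|^2\le\|E\|^2-\eta\|\Delta a\|^2.\tag{3.3}$$
We claim that
$$\|E-f\|^2\ge\frac{\eta\mu^2\varepsilon^2}{L}\|f\|^2.\tag{3.4}$$
Ptolemy's inequality, valid for any positive semidefinite inner product, gives for the points $0,\Delta a,f,E$
$$\|E-\Delta a\|\,\|f\|\le\|f-\Delta a\|\,\|E\|+\|E-f\|\,\|\Delta a\|.$$
Here $\|E-\Delta a\|\ge\mu\|E\|$, $\|f-\Delta a\|=\tau\mu\|f\|$ and $\|\Delta a\|\le\sqrt{L/\eta}\,\|E\|$. If $\|E\|>0$, division by $\|E\|$ yields (3.4). If $\|E\|=0$, then $\|\Delta a\|=0$. Hence $\|f\|=\tau\mu\|f\|$, so $\|f\|=0$ and (3.4) holds again.

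*Step 2: the first inequality.* Take $a=u$. Use (2.1) at the index $k+m$ with $p=z^k-n_h^k$, and apply $M$:
$$[S^mu,z-n_h]\le\mu^{2m}\big([u,z]-\lambda\|u\|^2\big).$$
Multiplying by $\kappa\tau^m$ and summing over $m\ge0$, we get $\kappa[v,z-n_h]\le[u,z]-\lambda\|u\|^2$. Since $\kappa[v,z]-[u,z]=\tau[Sv,d]$, it follows that
$$\tau[Sv,d]+\lambda\|u\|^2\le\kappa\|v\|\,\|n_h\|.\tag{3.5}$$

By (2.3), condition (3.3) holds with $E=d$ and $\eta=\rho$. Thus $\|d-f\|^2\ge c\|f\|^2$, where $c=\rho\mu^2\varepsilon^2/L$. From $w=d-u$, (3.2) and (3.5),
$$\begin{aligned}\|w\|^2&=\|d-f\|^2-\|f\|^2+\|u\|^2-2\varepsilon[Sv,d]\\&\ge\|u\|^2-\frac{1-c}{\tau}\big(\|u\|^2-\varepsilon\kappa\|v\|^2\big)+\frac\varepsilon\tau\big((1+\rho)\|u\|^2-2\kappa\|v\|\,\|n_h\|\big)\\&=x\|u\|^2+\frac{xL}{\rho}\big((1-c)\|v\|^2-2\|v\|\,\|n_h\|\big),\end{aligned}$$
where
$$x=\frac{c+\varepsilon\rho}{\tau}=\frac{\rho\varepsilon\kappa}{\tau L}\ge c.$$
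As $\tau$ ranges over $(0,1)$, the number $x$ takes every positive value. For $x<1$, replace $c$ by $x$ and minimize over $\|v\|$. This gives
$$\|u\|^2\le\frac{\|w\|^2}{x}+\frac{(L/\rho)\|n_h\|^2}{1-x}.$$
The infimum of the right side over $x\in(0,1)$ is $(\|w\|+\sqrt{L/\rho}\,\|n_h\|)^2$.

*Step 3: the second inequality.* Now take $a=w$, with the corresponding $v$ and $f$. From (2.1),
$$[S^mw,z-n_{\mathcal T}]\le\mu^{2m}[w,Sz].$$
Summation as before gives $\kappa[v,z-n_{\mathcal T}]\le[w,Sz]=[v,Sz]-\tau\mu^2[v,z]$. Hence
$$[v,d]\le\kappa\|v\|\,\|n_{\mathcal T}\|.\tag{3.6}$$

Let $E=\Delta y$, so that $E-\Delta w=Sd$. By (2.3), condition (3.3) holds with $\eta=1$. Since $E-f=S(d-\tau f)$, estimate (3.4) becomes
$$\|d-\tau f\|^2\ge\varepsilon^2\|f\|^2/L.$$
This time put $x=\varepsilon\kappa/(\tau L)$, so that $\tau^2-\varepsilon^2/L=\tau(1-x)$. From $u=d-w$, (3.2) and (3.6),
$$\begin{aligned}\|u\|^2&=\|d-\tau f\|^2-\tau^2\|f\|^2+\|w\|^2-2\varepsilon[v,d]\\&\ge x\|w\|^2+\varepsilon\kappa\big((1-x)\|v\|^2-2\|v\|\,\|n_{\mathcal T}\|\big).\end{aligned}$$
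Again $x$ takes every value in $(0,1)$. Minimizing over $\|v\|$ and using $\varepsilon\kappa\le xL$, we obtain
$$\|w\|^2\le\frac{\|u\|^2}{x}+\frac{L\|n_{\mathcal T}\|^2}{1-x}.$$
Taking the infimum over $x$ completes the proof. $\square$

**Theorem 3.4** (additive bound). *Suppose linear growth holds with moduli $\alpha\ge0$ and $\beta\ge\lambda$. Let $\{z^k\}$ be generated by (1.1), and suppose its limit satisfies $\sigma(\bar z)\ge\sigma>0$. Then $\mu<1$ and*
$$\frac1{\sqrt{1-\mu^2}}\le A+B=\max\Big\{\sqrt{1+\alpha^2},\frac\beta{\sqrt{2\lambda-1}}\Big\}+\frac{\alpha+\beta}{\sigma\sqrt{2\lambda}}.\tag{3.7}$$

*Proof.* Since $A\ge1$, we may assume $\mu>0$. Translate $\bar z$ to 0. Applying $M$ to (2.2) gives
$$\|w\|^2+\rho\|u\|^2\le L.\tag{3.8}$$
As $u^k,w^k\to0$, the growth conditions apply for large $k$ and give
$$\mu\|n_{\mathcal T}\|\le\alpha\|w\|,\qquad\|n_h\|\le\beta\|u\|.\tag{3.9}$$
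By Lemma 3.1 and Minkowski's inequality for the positive functional $M$,
$$\sigma\le\|n_{\mathcal T}\|+\|n_h\|\le(\alpha+\beta)\max\{\|w\|/\mu,\|u\|\}.\tag{3.10}$$
By (3.8) and (3.10), $L>0$. So Lemma 3.3 applies.

Suppose first that $\|w\|\le\mu\|u\|$. Then $\|u\|\ge\sigma/(\alpha+\beta)$. Put $\vartheta=\max\{0,1-\beta\sqrt{L/\rho}\}$. By (3.1) and (3.9), $\|w\|\ge\vartheta\|u\|$. Since $\vartheta\le1$ and $1+\rho=2\lambda$, (3.8) yields
$$L\ge2\lambda\vartheta^2\|u\|^2\ge\vartheta^2/B^2.$$
Hence $B\sqrt L\ge1-\beta\sqrt{L/\rho}$, that is, $\Lambda\le\beta/\sqrt\rho+B$.

Suppose next that $\|w\|>\mu\|u\|$. Then $\|w\|\ge\mu\sigma/(\alpha+\beta)$. Put $\vartheta=\max\{0,1-\alpha\sqrt L/\mu\}$. Now $\|u\|\ge\vartheta\|w\|$, and
$$L\ge2\lambda\vartheta^2\|w\|^2\ge\mu^2\vartheta^2/B^2.$$
Hence $\mu/\sqrt L\le\alpha+B$. It follows that $\Lambda=\sqrt{1+\mu^2/L}\le\sqrt{1+\alpha^2}+B$. $\square$

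The constant of [14, (3.2)], which we call $\sigma_0$, is defined along the sequence by the larger of the two distances instead of their sum. It satisfies $\sigma_0^2\le\|n_{\mathcal T}\|^2+\|n_h\|^2$. Using this in place of (3.10), the same proof gives
$$\Lambda\le A+\frac1{\sigma_0}\sqrt{\frac{\alpha^2+\beta^2}{1+\rho}}.$$
The expression under the root is a weighted mean of $\alpha^2$ and $\beta^2/\rho$. The corresponding leading coefficient in [14, (3.14)] involves their maximum.

Let $\Lambda^*=\Lambda^*(\alpha,\beta,\lambda,\sigma)$ be the supremum of $\Lambda$ over all dimensions, problems and starting points satisfying the hypotheses of Theorem 3.4. Let $\mu^*$ be the corresponding factor.

**Theorem 3.5** (sharpness). *For all $\alpha\ge0$, $\beta\ge\lambda>\frac12$ and $0<\sigma\le1$,*
$$\max\{A,(1-\sigma^2)B\}\le\Lambda^*\le A+B\le(2+\sqrt2)\,\Lambda^*.\tag{3.11}$$
*Moreover, $\Lambda^*/(A+B)\to1$ whenever $B/A\to0$ or $B/A\to\infty$. The lower bound holds already for the $R$-factors of polyhedral problems with $n\le4$.*

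*Proof.* Example 2.1(a) and Example 2.1(b) with $\theta=\pi/2$ show that $\Lambda^*\ge A$. (For $\alpha=0$ the second suffices, since $\beta^2\ge\rho$.) If $(1-\sigma^2)B>A$, Example 2.2 applies and gives $\Lambda^*\ge(1-\sigma^2)B$. In all these examples $|z^k|$ is geometric, so $\mu$ equals the $R$-factor. The middle inequality of (3.11) is Theorem 3.4.

By the Cauchy–Schwarz inequality,
$$\sigma B=\frac{\alpha+\beta}{\sqrt{1+\rho}}\le\sqrt{\alpha^2+\beta^2/\rho}\le\sqrt2\,A.$$
Thus $A+B\le(1+\sqrt2)A+(1-\sigma^2)B\le(2+\sqrt2)\Lambda^*$. The same estimate shows that $B/A\to\infty$ forces $\sigma\to0$. Both limits now follow from (3.11). $\square$

We next introduce a step length. Here $h$ may have any co-coercivity modulus $\lambda>0$.

**Corollary 3.6** (step lengths). *Fix the growth moduli $\alpha\ge0$ and $\beta\ge\lambda$ of the pair $(\mathcal T,h)$, and fix $0<\gamma<2\lambda$. The worst-case factor of the iteration $z^{k+1}=(I+\gamma\mathcal T)^{-1}(I-\gamma h)(z^k)$ satisfies*
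$$1-\mu^*=\frac{\gamma\lambda\,\sigma^2}{(\alpha+\beta)^2}\,\big(1+O(\sigma)\big)\qquad\text{as }\sigma\to0.\tag{3.12}$$

*Proof.* The pair $(\gamma\mathcal T,\gamma h)$ has moduli $\alpha/\gamma,\beta/\gamma,\lambda/\gamma$ and the same sets $Z_{\mathcal T}$ and $Z_h$. By (3.11),
$$\Lambda^*=\frac{\alpha+\beta}{\sigma\sqrt{2\lambda\gamma}}+O(1),$$
which gives (3.12). $\square$

For comparison, [14, (3.14)] guarantees for small $\sigma$ a gap $1-\mu$ of order
$$\sigma^2\min\{\gamma^2/\alpha^2,\ \gamma(2\lambda-\gamma)/\beta^2\}.$$
This vanishes as $\gamma\to2\lambda$, and for $\alpha>0$ it is quadratic in short steps. The true leading term (3.12) is linear in $\gamma$ over the whole admissible interval. Of two fixed admissible step lengths, the longer therefore has the better worst-case factor once $\sigma$ is small enough.

## 4. Rates of Convergence for the Projection Algorithm.

When $\mathcal T=N_C$ for a polyhedron $C$, iteration (1.1) is the projection algorithm for a variational inequality. In this case $\alpha=0$, because $\mathcal T^{-1}(w)\subset\mathcal T^{-1}(-\bar v)$ for $w$ near $-\bar v$. The same is true for the subdifferential of any polyhedral convex function, such as the $\ell_1$ norm. For every problem with $\alpha=0$, a relative interior condition allows us to close the gap in (3.11).

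**Theorem 4.1** (exact worst-case factor). *In addition to the hypotheses of Theorem 3.4, suppose $\alpha=0$, $\sigma\le1$ and $\bar z\in\operatorname{ri}Z_{\mathcal T}\cap\operatorname{ri}Z_h$. Then*
$$\mu^2\le1-\frac{\min\{\sigma^2(2\lambda-\sigma^2),\ 2\lambda-1\}}{\beta^2}.\tag{4.1}$$
*For all $\beta\ge\lambda>\frac12$ and $0<\sigma\le1$, equality is attained by such a problem in $\mathbb R^4$.*

*Proof.* Equality follows from (2.4), with $\sin\theta=\sigma$ or $\sin\theta=1$. For the inequality we may assume $\mu>0$, since the right side is nonnegative. Translate $\bar z$ to 0. By Theorem 3.4, $L>0$.

Near 0, the sets $Z_{\mathcal T}$ and $Z_h$ coincide with their linear spans $U$ and $V$. Put $W=U\cap(U\cap V)^\perp$. The map $G=P_UP_{V^\perp}|_W$ is a symmetric operator on $W$, and $\langle Gx,x\rangle=\operatorname{dist}(V,x)^2$. By Definition 2.3, its eigenvalues lie in $[\sigma^2,1]$.

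In the rest of the proof we identify sequences whose difference has seminorm 0. Constant matrices respect this identification and commute with $S$. By (3.9), $\|n_{\mathcal T}\|=0$. By Lemma 3.1, $\|P_{U\cap V}z\|=0$. Hence $z=P_Wz$, and (3.9) gives
$$\|G^{1/2}z\|=\|n_h\|\le\beta\|u\|.$$
Letting $p$ in (2.1) range over a small ball of $V$, we find $|P_Vu^k|=O(|z^k|^2)$. So $P_Vu=0$. Likewise $P_Uw=0$, and therefore $d=P_Uu$.

Co-coercivity now gives
$$2\lambda\|u\|^2\le2[u,z]=2[d,z]=L+\|d\|^2,$$
$$2\lambda\|\Delta u\|^2\le2[\Delta u,d]=2[\Delta d,d]=L\|d\|^2+\|\Delta d\|^2.$$
Let $D=S-\mu^2I$. Then $\|Da\|=\mu\|\Delta a\|$ for all $a\in\mathcal V$, and $[Sz,Dd]=\mu^2\|d\|^2$. Put
$$g=\mu^{-1}(L\,Sz+Dd),\qquad X=L\|u\|^2+\|\Delta u\|^2.$$
Then $g=P_Wg$, and
$$\|g\|^2=L^2+2L\|d\|^2+\|\Delta d\|^2\ge2\lambda X.\tag{4.2}$$
In particular $\|g\|>0$.

On the other hand, $[g,Dd]=[g,Du]=[P_{V^\perp}g,Du]$. Therefore
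$$\|g\|^2=\mu^{-1}\big(L[g,Sz]+[g,Dd]\big)\le L\beta\|u\|\,\|G^{-1/2}g\|+\|\Delta u\|\,\|G^{1/2}g\|.$$
The Cauchy–Schwarz inequality gives $\|g\|^4\le X\,[(L\beta^2G^{-1}+G)g,g]$. Combined with (4.2), this yields
$$2\lambda\|g\|^2\le[(L\beta^2G^{-1}+G)g,g].$$
Thus some eigenvalue $\xi\in[\sigma^2,1]$ of $G$ satisfies $L\beta^2\ge\xi(2\lambda-\xi)$. This concave function of $\xi$ attains its minimum at an endpoint of the interval, which proves (4.1). $\square$

For $\beta=\lambda$, the factor in (4.1) is $\max\{|1-\sigma^2/\lambda|,|1-1/\lambda|\}$. This is the spectral bound for alternating projections between subspaces with one projection relaxed (cf. [1]). Theorem 4.1 covers all $\beta\ge\lambda$, and $h$ need not be linear, differentiable or a gradient. For the general class of Theorem 3.4, we do not determine the exact value of $\Lambda^*$ within the bounds (3.11).

## 5. Rates of Convergence without Regularity.

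The blanket assumptions alone give $|z^{k+1}-z^k|=o(k^{-1/2})$; see [5]. The faster rates of [2, 3, 4, 14] require a condition on how the two sets intersect. We show that the growth conditions by themselves improve the exponent, again because the two moves nearly cancel.

**Theorem 5.1** (rate of the steps). *Suppose the growth conditions hold with $(r,\alpha)$ and $(s,\beta)$, and let $t=\min\{r,s,1\}$. Then*
$$|z^{k+1}-z^k|=o\big(k^{-(2+t)/4}\big).$$
*Moreover, $|z^{k+1}-z^k|\le Ck^{-(2+t)/4}$ for all $k\ge1$, where $C$ depends only on $\lambda$, the constants in Definition 2.2, and a bound $R$ on $\operatorname{dist}(\bar Z,z^0)$.*

*Proof.* The letter $C$ denotes varying constants with the stated dependence. Put
$$g_k=(|u^k|^2+|w^k|^2)^{1/2},\qquad\Gamma_k=\sum_{i\ge k}g_i^2,\qquad H_k=\operatorname{dist}(Z_{\mathcal T},z^k)+\operatorname{dist}(Z_h,z^k).$$
By (2.2), $\Gamma_0\le C$, $\Gamma_k\to0$, and $H_k,|d^k|\le2R$. For $j\ge1$,
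$$H_j\le C(g_{j-1}^t+g_j^t).\tag{5.1}$$
Indeed, this follows from the growth conditions if $g_{j-1},g_j<\min\{\delta,1\}$, and from $H_j\le2R$ otherwise.

Apply (2.1) with the projections of $z^j$ onto $Z_h$ and $Z_{\mathcal T}$. We get
$$|y^i-z^j|^2\le|z^i-z^j|^2+2|u^i|\operatorname{dist}(Z_h,z^j),$$
$$|z^{i+1}-z^j|^2\le|y^i-z^j|^2+2|w^i|\operatorname{dist}(Z_{\mathcal T},z^j).$$
Consequently, for $m\ge1$,
$$|z^{j+m}-z^j|^2\le2H_j\sum_{i=0}^{m-1}g_{j+i}.\tag{5.2}$$

By (2.3), $c|\Delta d^i|^2\le|d^i|^2-|d^{i+1}|^2$, where $c=\rho/(1+\rho)$. So $|d^i|$ is nonincreasing, and
$$|d^{j+i}-d^j|^2\le\frac mc\big(|d^j|^2-|d^{j+m}|^2\big)\qquad(0\le i<m).$$
The mean of $d^j,\dots,d^{j+m-1}$ is $(z^j-z^{j+m})/m$. Hence (5.2) gives
$$|d^j|^2\le\frac{4H_j}{m^2}\sum_{i=0}^{m-1}g_{j+i}+\frac{2m}{c}\big(|d^j|^2-|d^{j+m}|^2\big).$$

Average this over $j=k+1,\dots,2k$. By (5.1) and Hölder's inequality, $\sum_jH_j^2\le Ck^{1-t}\Gamma_k^t$. Using Cauchy–Schwarz in the first term and telescoping the second, we obtain
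$$|d^{2k}|^2\le\frac Cm\Big(\frac{\Gamma_k}{k}\Big)^{(1+t)/2}+\frac{2m^2}{ck}|d^k|^2.$$
For $k\ge8/c$, choose $m=\lfloor\sqrt{ck/8}\rfloor$. Then $b_k=k^{1+t/2}|d^k|^2$ satisfies
$$b_{2k}\le2^{-1/2}b_k+C\,\Gamma_k^{(1+t)/2}.$$
Along the powers of 2, $b_k$ is therefore bounded by $C$ and tends to 0. Monotonicity of $|d^k|$ extends both statements to all $k$. $\square$

The exponent in the uniform bound cannot be increased. The problem in the following example depends on the iteration count.

**Example 5.1.** Fix $t\in(0,1]$ and $l\ge1$. Put $\omega=(2l+2)^{-1/2}$ and $b=\omega^{t/2}$. Let $\Omega\subset\mathbb C$ be the closed disc of radius $b$ about 0, and let $F=(\mathrm i\omega I+N_\Omega)^{-1}$. This operator is maximal monotone, and it has full domain because $\Omega$ is bounded. If $\xi\in F(a)$, then $a=(\mathrm i\omega+\nu)\xi$ for some $\nu\ge0$, so $|\xi|\le\min\{b,|a|/\omega\}$.

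On $\mathbb C\times\mathbb R^2$, define
$$K=\{(a,\eta,0)\mid|a|\le b\eta\},\qquad\tilde F(a,\eta,x)=F(a)\times\{(0,0)\},\qquad U=\mathbb C\times\mathbb R\big(\omega,\sqrt{1-\omega^2}\big),$$
and
$$\mathcal T=N_U,\qquad h=(I+N_K+\tilde F)^{-1}.$$
Then $\lambda=1$, $0\in\bar Z$ and $Z_h=K^\circ$.

If $u=(a,\eta,0)=h(z)$, then $z\in u+(\xi,0,0)+K^\circ$ for some $\xi\in F(a)$. Since $(\xi,-b|\xi|,0)\in K^\circ$ and $|a|\le b|u|$,
$$\operatorname{dist}(Z_h,z)\le|u|+b|\xi|\le|u|+b^2\min\{1,|u|/\omega\}\le|u|+|u|^t.$$
The growth condition on $\mathcal T^{-1}$ is trivial. So both conditions hold with the pair $(t,2)$ and $\delta=1$.

Let $\xi_k=\frac b2(1+\mathrm i\omega)^{-k}$, $x_k=(1-\omega^2)^k$ and
$$z^k=\big(\xi_k,\ \omega x_k,\ \sqrt{1-\omega^2}\,x_k\big).$$
For $k\le l$ we have $x_k\ge\frac12$, so $u^k=(\mathrm i\omega\xi_{k+1},\omega x_k,0)$ lies in $K$. Moreover,
$$z^k-u^k=\big(\xi_{k+1},0,\sqrt{1-\omega^2}\,x_k\big)\in(N_K+\tilde F)(u^k).$$
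Thus $u^k=h(z^k)$ and $P_U(z^k-u^k)=z^{k+1}$, so $z^0,\dots,z^{l+1}$ are iterates of (1.1). They satisfy $\operatorname{dist}(\bar Z,z^0)\le2$ and
$$|z^{l+1}-z^l|\ge\omega|\xi_{l+1}|\ge\tfrac12e^{-1/4}\omega b\ge\tfrac13(2l+2)^{-(2+t)/4}.$$
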